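\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypo}[thm]{Hypothesis}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{de}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tv}{d_{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\allowdisplaybreaks

\begin{document}
\title[Unordered sample of a long memory AR(1) model]{Sufficient moments for the unordered sample of an AR(1) model with long memory Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

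\begin{abstract}
The second moment estimator of an autoregressive coefficient does not use the time order of the data. We determine how well any estimator with this property can perform. The noise is Gaussian, its covariance is regularly varying with index $2H-2\in(-1,0)$, and its spectral density is bounded below. We prove that the unordered sample converges locally, in Le Cam distance, to a finite dimensional shift experiment. For $H\le 3/4$ the limit is Gaussian and the second moment estimator is optimal. For $1-\frac1{2m}<H\le 1-\frac1{2m+2}$ with $m\ge2$, the limit is built from the first $m$ Hermite variables and the second moment estimator is inefficient. The first $m$ sample moments are then asymptotically sufficient, and the first $m-1$ are not. We also identify the local minimax risk and construct an efficient estimator.
\end{abstract}

\maketitle

\section{Introduction}
Let $\xi=(\xi_t,t\in\Z)$ be a centered stationary Gaussian sequence with known covariance $\rho$, and let
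\begin{equation}\label{model}
X_t=\theta X_{t-1}+\xi_t,\quad t\ge1,\qquad X_0=0,
\end{equation}
where $\theta\in(0,1)$ is unknown. We have $X_t=Y_t-\theta^tY_0$, where $Y_t=\sum_{j\ge0}\theta^j\xi_{t-j}$ is stationary. Write $R(k)=\E(Y_0Y_k)$ and $f(\theta)=R(0)=\sum_{i,j\ge0}\theta^{i+j}\rho(i-j)$. For a long memory noise with Hurst index $H$, Chen, Tian and Li \cite{CTL} introduced the estimator
\[
\tilde\theta_n=f^{-1}\Big(\frac1n\sum_{t=1}^nX_t^2\Big).
\]
They proved that, for $H<\frac34$, the limit law of $\sqrt n(\tilde\theta_n-\theta)$ is normal with variance $\sigma_H^2/f'(\theta)^2$, where $\sigma_H^2=2\sum_kR(k)^2$. Lu \cite{Lu} treated a nonzero mean by means of the sample variance, and general polynomial variations are studied in \cite{EV}. The maximum likelihood estimator converges at the rate $\sqrt n$ and is efficient for the ordered sample \cite{BCK,Soltane}.

Although $\theta$ describes the dependence of $X_t$ on its predecessor, $\tilde\theta_n$ is \emph{symmetric}: it is unchanged when the observations are permuted, and it can be computed after the time labels have been lost. In this paper we ask whether it is the best symmetric estimator and, if it is not, which further features of the unordered sample carry information about $\theta$.

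The limit laws of many particular symmetric statistics of a long memory sequence are known. See \cite{DT89} for the empirical process, \cite{DT91,Hosking} for the sample variance, and \cite{LL} for robust estimators. Such results do not bound the risk of an arbitrary symmetric estimator. For this one has to control the law of the whole unordered sample in total variation. Han and Niles-Weed \cite{HN} do so for independent observations, by comparison with an i.i.d.\ sample. No such comparison holds for \eqref{model}, because the sample mean already separates a long memory sample from an i.i.d.\ one.

We work under the following assumption.

\begin{hypo}\label{hyp}
We have $\rho(0)=1$ and $\rho(k)=L(|k|)|k|^{2H-2}$ for $k\neq0$, where $H\in(\frac12,1)$ and $L$ is positive and slowly varying at infinity. The noise has a spectral density $h_\xi$, and $\inf h_\xi>0$.
\end{hypo}

Then $f$ maps $(0,1)$ onto $(1,\infty)$ and $f'>0$. We set $f^{-1}=0$ on $(-\infty,1]$. Put
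\[
\alpha=2-2H,\qquad m=\max\{q\in\Z:\ q\alpha<1\},\qquad d=\max(m,2).
\]
Thus $1-\frac1{2m}<H\le1-\frac1{2m+2}$, and $m=1$ exactly when $H\le\frac34$.

We now describe the limit. Let $I_q$ denote the multiple Wiener-It\^o integral over $L^2(\R)$. Let $\chi_t(x)=c_H(t-x)_+^{H-3/2}$, where $c_H>0$ is chosen so that $\int\chi_s\chi_t=|s-t|^{-\alpha}$. The Hermite variables are
\[
Z_q=I_q\Big(\int_0^1\chi_t^{\otimes q}\,dt\Big),\qquad 1\le q\le m .
\]
In particular, $Z_1$ is normal and $Z_2$ is a Rosenblatt variable. Let $\mathcal C_q$ be the polynomial that expresses the $q$th cumulant through the first $q$ moments, and set
\[
K_q=\mathcal C_q(Z_1,\dots,Z_q),\qquad 1\le q\le m.
\]
The first three of these polynomials give $Z_1$, $Z_2-Z_1^2$ and $Z_3-3Z_1Z_2+2Z_1^3$. For $q>m$, let the $K_q$ be independent standard normal variables, independent of $(Z_1,\dots,Z_m)$. For $j\ge2$ put
\[
\Xi_j=(K_q:\ q\le j,\ q\ne2),\qquad V_j=\E\Var(K_2\mid\Xi_j).
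\]

Fix $\theta\in(0,1)$ and define
\begin{equation}\label{norming}
a_{n,q}=\begin{cases}R(n)^{q/2},&q\le m,\\[2pt]
\big(q!\,n^{-2}\sum_{s,t=1}^nR(s-t)^q\big)^{1/2},&q>m,\end{cases}
\qquad \delta_n=\frac{a_{n,2}}{f'(\theta)},\qquad \theta_{n,u}=\theta+u\delta_n .
\end{equation}
We have $a_{n,2}\sim\sigma_H/\sqrt n$ for $H<\frac34$, and $a_{n,2}\sim(1-\theta)^{-2}L(n)n^{2H-2}$ for $H>\frac34$. Given $T>0$, consider three experiments with parameter $u\in[-T,T]$:
\begin{itemize}
\item in $\mathcal E_n$ one observes the order statistics of $X_1,\dots,X_n$ under $\theta_{n,u}$;
\item in $\mathcal E_{n,j}$ one observes only the moments $\frac1n\sum_tX_t^q$, $1\le q\le j$;
\item in $\mathcal L_j$ one observes $(K_1,K_2+u,K_3,\dots,K_j)$, whose law we denote by $Q^j_u$.
\end{itemize}
Let $\Delta$ be the Le Cam distance (Definition~\ref{lecam}). Our main results are the next three theorems.

\begin{thm}\label{limit}
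Assume Hypothesis~\ref{hyp}. For every $T>0$ and $j\ge2$,
\[
\lim_{n\to\infty}\Delta(\mathcal E_n,\mathcal L_d)=0\qquad\text{and}\qquad\lim_{n\to\infty}\Delta(\mathcal E_{n,j},\mathcal L_j)=0 .
\]
\end{thm}

Let $\kappa_q=\kappa_q(X)$ be the $q$th cumulant of the empirical distribution of $X_1,\dots,X_n$. For $H>\frac34$, choose a real Borel function $\psi$ with $\psi(\Xi_m)=\E(K_2\mid\Xi_m)$. It depends on $H$ only. We define the symmetric estimator
\begin{equation}\label{new}
\hat\theta_n=f^{-1}\Big(\kappa_2-\hat a_n^2\,\psi\Big(\frac{\kappa_1}{\hat a_n},\frac{\kappa_3}{\hat a_n^3},\dots,\frac{\kappa_m}{\hat a_n^m}\Big)\Big),
\qquad \hat a_n=\frac{\sqrt{\rho(n)}}{1-f^{-1}(\kappa_2)} .
\end{equation}

\begin{thm}\label{minimax}
Assume Hypothesis~\ref{hyp}. With the infimum taken over all symmetric estimators $\theta^*_n$,
\begin{equation}\label{risk}
\lim_{T\to\infty}\lim_{n\to\infty}\ \inf_{\theta_n^*}\ \sup_{|u|\le T}\ \delta_n^{-2}\,\E_{\theta_{n,u}}(\theta^*_n-\theta_{n,u})^2=V_d .
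\end{equation}
If the infimum is restricted to functions of the first $j\ge2$ sample moments, the limit is $V_j$. Moreover, the following holds under $\theta_{n,u_n}$ for every bounded sequence $(u_n)$.
\begin{enumerate}
\item If $H\le\frac34$, then $V_d=1$ and $\delta_n^{-1}(\tilde\theta_n-\theta_{n,u_n})\xrightarrow{law}\mathcal N(0,1)$.
\item If $H>\frac34$, then $\delta_n^{-1}(\tilde\theta_n-\theta_{n,u_n})\xrightarrow{law}Z_2$, whereas $\delta_n^{-1}(\hat\theta_n-\theta_{n,u_n})\xrightarrow{law}K_2-\psi(\Xi_m)$, which has mean $0$ and variance $V_d$.
\end{enumerate}
\end{thm}

\begin{thm}\label{number}
Assume Hypothesis~\ref{hyp}. If $H>\frac34$, then
\begin{equation}\label{strict}
V_2>V_3>\dots>V_m>0\qquad\text{and}\qquad \frac{V_2}{\E Z_2^2}\le\frac{(1-H)^2(2H+3)}{H^2(2H-1)}<1 .
\end{equation}
Consequently, for every $H\in(\frac12,1)$ and $j\ge2$, we have $\Delta(\mathcal E_{n,j},\mathcal E_n)\to0$ for all $T$ if and only if $j\ge d$.
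\end{thm}

\begin{rem}
The estimator $\tilde\theta_n$ is therefore efficient among symmetric estimators if and only if $H\le\frac34$. In particular, the asymptotic variance found in \cite{CTL} is an information bound. For $H>\frac34$ its slow rate $L(n)n^{2H-2}$ cannot be improved without the time order, but its constant can. Its efficiency $V_d/\E Z_2^2$ is at most $2/27$ at $H=0.9$, and tends to $0$ as $H\to1$. The sample mean becomes informative when $H$ exceeds $\frac34$, although the true mean is known. The skewness follows at $\frac56$, the kurtosis at $\frac78$, and so on.
\end{rem}

\begin{rem}
The condition $\inf h_\xi>0$ is not imposed in \cite{CTL}. We need it to split off a white noise, and we leave open how far it can be weakened. For $H>\frac34$ we have no closed form for $\psi$ or $V_j$.
\end{rem}

Theorem~\ref{limit} is proved by a coupling. We write $Y=U+\eps W$ with $W$ a white noise, and couple the sequences $U$ belonging to two parameter values so that their first $M$ sample moments are \emph{equal}. For large $M$, the two empirical distribution functions then differ by a small multiple of $n^{-1/2}$, although each fluctuates on a much larger scale. Adding $\eps W$ and forgetting the order hides this difference.

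The two standard long memory noises are covered.

\begin{ex}
Fractional Gaussian noise with $H>\frac12$ has positive covariance $\rho(k)\sim H(2H-1)|k|^{2H-2}$. Its spectral density is a multiple of $(1-\cos\lambda)\sum_{j\in\Z}|\lambda+2\pi j|^{-2H-1}$, and the term $j=0$ is bounded below on $[-\pi,\pi]$.
\end{ex}

\begin{ex}
The Gaussian fractional ARIMA$(0,H-\frac12,0)$ sequence with unit variance has positive covariance asymptotic to a multiple of $|k|^{2H-2}$. Its spectral density is a multiple of $|2\sin(\lambda/2)|^{1-2H}\ge2^{1-2H}$.
\end{ex}

The letters $C$ and $c$ stand for positive constants that do not depend on $n$ and may change at each occurrence. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $e_2$ for the second coordinate vector.

\section{Preliminary}
We collect here the results that we quote. For contractions, the product formula, hypercontractivity and the Malliavin derivative $D$ we refer to \cite{NP}.

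\begin{de}\label{lecam}
Let $\mathcal E=(P_u)$ and $\mathcal F=(Q_u)$ be experiments on Euclidean spaces with the same parameter set. Put $\delta(\mathcal E,\mathcal F)=\inf_\Lambda\sup_u\tv(P_u\Lambda,Q_u)$, where $\Lambda$ runs over Markov kernels. The Le Cam distance is $\Delta(\mathcal E,\mathcal F)=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\}$.
\end{de}

For a loss with values in $[0,B]$, the minimax risks of randomized estimators in $\mathcal E$ and $\mathcal F$ differ by at most $B\Delta(\mathcal E,\mathcal F)$, as one sees by composing an estimator with $\Lambda$.

Define the Hermite polynomials by $e^{sx-vs^2/2}=\sum_qH_q(x;v)s^q/q!$. For a centered stationary Gaussian sequence $U$ with covariance $r$ and variance $v=r(0)$, put $S_{n,q}=\frac1n\sum_{t=1}^nH_q(U_t;v)$. Then
\begin{equation}\label{gen}
\E S_{n,q}^2=\frac{q!}{n^2}\sum_{s,t=1}^nr(s-t)^q,\qquad
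\frac1n\sum_{t=1}^ne^{sU_t}=e^{vs^2/2}\sum_{q\ge0}S_{n,q}\frac{s^q}{q!}.
\end{equation}

Part (1) of the next theorem is the joint form of the non-central limit theorem of Dobrushin-Major and Taqqu; see \cite[Theorem~3.3 and Appendix~A]{BT}. Part (2) is \cite[Theorems~1 and~$1'$]{BM}, which include the case $q\alpha=1$.

\begin{thm}\label{clt}
Suppose that $r$ is positive and regularly varying with index $-\alpha$. Then:
\begin{enumerate}
\item $(S_{n,q}/r(n)^{q/2})_{1\le q\le m}\xrightarrow{law}(Z_1,\dots,Z_m)$;
\item $S_{n,q}/\norm{S_{n,q}}_2\xrightarrow{law}\mathcal N(0,1)$ for each $q>m$.
\end{enumerate}
\end{thm}

The next two facts are \cite[Theorem~5.2.7]{NP} and \cite[Theorem~6.7]{Janson}.

\begin{thm}\label{chaos}
\textup{(1)} Let $q\ge2$ and let $g_n$ be symmetric kernels. If $I_q(g_n)$ has unit variance and converges in law to $\mathcal N(0,1)$, then $\norm{g_n\otimes_lg_n}\to0$ for $1\le l<q$.

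\textup{(2)} If $F$ belongs to the sum of the chaoses of orders $0,\dots,q$, then $P(|F|>t\norm F_2)\le\exp(-c_qt^{2/q})$ for $t\ge2$.
\end{thm}

Write $\Gamma(F)=(\langle DF_p,DF_q\rangle)_{p,q}$ for the Malliavin matrix. The following is due to Nourdin, Nualart and Poly \cite[Theorems~3.1 and~4.1]{NNP}.

\begin{thm}\label{nnp}
Consider random vectors of a fixed dimension $M\ge2$ whose components are centered and belong to a fixed finite sum of chaoses.
\begin{enumerate}
\item $F$ has a density if and only if $\E\det\Gamma(F)>0$. If it has no density, it lies almost surely in the zero set of a nonzero polynomial.
\item If $F_n$ converges in law and $\liminf_n\E\det\Gamma(F_n)>0$, then $F_n$ converges in total variation.
\end{enumerate}
\end{thm}

Finally, we use a case of Finner's generalization of H\"older's inequality \cite{Finner}.

\begin{thm}\label{finner}
Let $G$ be a loopless multigraph on $\{1,\dots,l\}$ with all degrees at most $m$, and let $w_e\in L^m([0,1]^2)$ for each edge $e$. Then
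\[
\int_{[0,1]^l}\prod_{e=\{i,j\}\in G}|w_e(t_i,t_j)|\,dt\le\prod_{e\in G}\norm{w_e}_{L^m}.
\]
\end{thm}

\section{Proofs of the Convergence of Experiments and the Minimax Theorem}
Fix $\theta$ and $T$. Under a parameter value $\vartheta$, the covariance of $Y$ is
\[
R_\vartheta(k)=\frac1{1-\vartheta^2}\sum_{l\in\Z}\vartheta^{|l|}\rho(k+l).
\]
Potter's bounds \cite[Theorem~1.5.6]{BGT} give $\rho(k+l)\le C(1+|l|)\rho(k)$. Hence, for $\vartheta$ near $\theta$,
\begin{equation}\label{cov}
0<R_\vartheta(k)\le C\rho(k),\qquad R(k)\sim(1-\theta)^{-2}\rho(k)\quad(k\to\infty).
\end{equation}
The spectral density of $Y$ is $h_\vartheta=|1-\vartheta e^{-i\lambda}|^{-2}h_\xi\ge h_\xi/4$. Choose $\eps_0>0$ with $\eps_0^2/2\pi\le\inf h_\xi/8$. For $0\le\eps\le\eps_0$ we may then realize $Y$ as
\begin{equation}\label{split}
Y_t=U_t+\eps W_t,\qquad t\in\Z,
\end{equation}
where the $W_t$ are independent standard normal variables, and $U$ is an independent stationary Gaussian sequence with spectral density $h_\vartheta-\eps^2/2\pi\ge h_\vartheta/2$. The covariance of $U$ is $r_\vartheta(k)=R_\vartheta(k)-\eps^2\ind_{\{k=0\}}>0$. We write $r=r_\theta$.

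Define $a^\eps_{n,q}$ as in \eqref{norming}, with $r$ in place of $R$. For $q>m$ we have $q\alpha\ge1$, and so
\begin{equation}\label{sizes}
n(a^\eps_{n,q})^2\to q!\sum_{k\in\Z}r(k)^q\in(0,\infty],\qquad a^\eps_{n,q}=n^{-1/2+o(1)},\qquad R(n)^{q/2}=o(a^\eps_{n,q}).
\end{equation}
The last relation follows from Fatou's lemma, because $\iint_{[0,1]^2}|s-t|^{-q\alpha}\,ds\,dt=\infty$. Put $\gamma=\alpha/3$. Then $a^\eps_{n,q}=O(n^{-\gamma})$ for all $q\ge1$. The limit $\beta_\eps=\lim_na_{n,2}/a^\eps_{n,2}$ equals $(\sum R^2/\sum r^2)^{1/2}$ if $\sum R^2<\infty$, and equals $1$ otherwise. In both cases $\beta_\eps\to\beta_0=1$ as $\eps\to0$.

The vectors $(Z_1,\dots,Z_m)$ and $(K_1,\dots,K_m)$ have densities. This is clear for $m=1$. For $m\ge2$ it is part of Proposition~\ref{lower} below, whose proof does not use the present section. In particular, $u\mapsto Q_u^j$ is uniformly continuous in total variation.

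\begin{lem}\label{tvlimit}
Let $0\le\eps\le\eps_0$ and $M\ge d$. Let $\mu_{n,u}$ be the law, under $\theta_{n,u}$, of
\[
\widehat K_n(U)=\Big(\frac{\kappa_q(U)-r(0)\ind_{\{q=2\}}}{a^\eps_{n,q}}\Big)_{1\le q\le M}.
\]
Then $\sup_{|u|\le T}\tv(\mu_{n,u},Q^M_{\beta_\eps u})\to0$.
\end{lem}

\begin{proof}
It suffices to consider $\vartheta_n=\theta_{n,u_n}$ with $u_n\to u$. Put
\[
F_n=(S_{n,q}/a^\eps_{n,q})_{1\le q\le M},\qquad F=(Z_1,\dots,Z_m,K_{m+1},\dots,K_M).
\]
In the first two steps the parameter is $\theta$ itself.

\emph{Step 1: convergence in law.} This step is a standard asymptotic independence argument; compare \cite{BT,NNPe}. Write $F_{n,q}=I_q(g_{n,q})$ with symmetric kernels. Their norms are bounded. If $q>m$ and $1\le l\le p<q$, Theorems~\ref{clt}(2) and~\ref{chaos}(1) give $\norm{g_{n,q}\otimes_lg_{n,q}}\to0$ and
\[
\norm{g_{n,q}\otimes_lg_{n,p}}^2=\langle g_{n,q}\otimes_{q-l}g_{n,q},\,g_{n,p}\otimes_{p-l}g_{n,p}\rangle\to0 .
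\]
By the product formula,
\begin{equation}\label{gamma}
\langle DF_{n,p},DF_{n,q}\rangle\to q\ind_{\{p=q\}}\quad\text{in }L^2\quad\text{whenever }\max(p,q)>m .
\end{equation}
Let $\varphi_n(t)=\E e^{i\langle t,F_n\rangle}$. For $q>m$, integration by parts yields
\[
\partial_q\varphi_n(t)=-\frac1q\sum_pt_p\,\E\big[\langle DF_{n,p},DF_{n,q}\rangle e^{i\langle t,F_n\rangle}\big]=-t_q\varphi_n(t)+o(1),
\]
locally uniformly in $t$. Hence $\varphi_n(t)=\exp(-\frac12\sum_{q>m}t_q^2)\varphi_n(t_1,\dots,t_m,0,\dots,0)+o(1)$, and $F_n\to F$ in law by Theorem~\ref{clt}(1).

\emph{Step 2: the Malliavin determinant.} The entries of $\Gamma(F_n)$ are bounded in every $L^p$. Thus \eqref{gamma} gives
\[
\E\det\Gamma(F_n)=\frac{M!}{m!}\,\E\det\Gamma(F_{n,1},\dots,F_{n,m})+o(1).
\]
By the product formula, the last expectation is a linear combination of the complete contractions of two copies of each of $g_{n,1},\dots,g_{n,m}$, with coefficients that depend on $m$ only. These contractions are the integrals
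\[
\int_{[0,1]^{2m}}\prod_{\{i,j\}\in G}w_n(t_i,t_j)\,dt,\qquad w_n(s,t)=\frac{r(\lceil ns\rceil-\lceil nt\rceil)}{R(n)},
\]
where $G$ is a loopless multigraph with degrees $1,1,2,2,\dots,m,m$. By Tonelli's theorem, the same combination with $w(s,t)=|s-t|^{-\alpha}$ in place of $w_n$ equals $\E\det\Gamma(Z_1,\dots,Z_m)$.

We have $w_n\to w$ almost everywhere. Potter's bounds give $w_n\le C|s-t|^{-\alpha'}$ for some $\alpha'\in(\alpha,1/m)$, so $w_n\to w$ in $L^m$. Replacing one factor at a time and applying Theorem~\ref{finner}, we see that each integral converges. Therefore
\[
\lim_{n\to\infty}\E\det\Gamma(F_n)=\frac{M!}{m!}\,\E\det\Gamma(Z_1,\dots,Z_m),
\]
and this is positive by Theorem~\ref{nnp}(1).

\emph{Step 3: a moving parameter.} Let $U'$ and $F_n'$ correspond to $\vartheta_n$. The ratio of the spectral densities of $U'$ and $U$ lies in $[1-\eta_n,1+\eta_n]$, where $\eta_n\to0$. We can thus take $U'=\sqrt{1-\eta_n}\,U+U''$ with $U''$ Gaussian and independent of $U$. Then
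\[
\E(F'_{n,q}F_{n,q})=(1-\eta_n)^{q/2}\,\E F_{n,q}^2,\qquad \E(F'_{n,q})^2\le(1+\eta_n)^q\,\E F_{n,q}^2 .
\]
The inequality holds because $\sum_{s,t}r(s-t)^q$ is the integral of $|\sum_te^{it(\lambda_1+\dots+\lambda_q)}|^2$ against the $q$th tensor power of the spectral density. So $F_n'-F_n\to0$ in $L^2$. By hypercontractivity, its Malliavin derivative tends to $0$ in every $L^p$. The conclusions of Steps~1 and~2 therefore hold for $F_n'$, and Theorem~\ref{nnp}(2) shows that $F_n'\to F$ in total variation.

\emph{Step 4: cumulants.} Taking logarithms in \eqref{gen}, we obtain
\[
\widehat K_n(U')=\Psi_n(F'_n)+\frac{f(\vartheta_n)-f(\theta)}{a^\eps_{n,2}}\,e_2,\qquad
\Psi_{n,q}(x)=\frac{\mathcal C_q(a^\eps_{n,1}x_1,\dots,a^\eps_{n,q}x_q)}{a^\eps_{n,q}} .
\]
The shift tends to $\beta_\eps ue_2$. The polynomial $\mathcal C_q(x)-x_q$ is a combination of monomials $x_{q_1}\cdots x_{q_l}$ with $l\ge2$ and $\sum q_i=q$. Hence $\Psi_{n,q}=\mathcal C_q$ for $q\le m$. For $q>m$, the product $\prod_ia^\eps_{n,q_i}$ equals $R(n)^{q/2}$ if all $q_i\le m$, and is at most $n^{-1/2-\gamma+o(1)}$ otherwise. By \eqref{sizes}, the coefficients of $\Psi_{n,q}(x)-x_q$ then tend to $0$.

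The maps $\Psi_n$ are thus triangular polynomial bijections with Jacobian $1$. They converge pointwise, together with their inverses, to a map $\Psi$ of the same kind with $\Psi(F)=(K_1,\dots,K_M)$. For any probability density $p$ we have $p\circ\Psi_n^{-1}\to p\circ\Psi^{-1}$ in $L^1$: this is Scheff\'e's lemma if $p$ is continuous, and follows by approximation in general. Since translations are continuous in $L^1$, the lemma follows.
\end{proof}

For $\eps>0$ and $x\in\R^n$, let $\Pi_x$ be the law of the order statistics of $(x_t+\eps W_t)_{t\le n}$. It depends only on the order statistics of $x$. The next proof uses the ``blanket'' decomposition of Balle, Bell, Gasc\'on and Nissim \cite{BBGN}. A related bound for the change of one coordinate is proved in \cite{HN} for families of bounded $\chi^2$ diameter. Our means are unbounded, so we need a version that counts nearby points only.

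\begin{lem}\label{blanket}
For $x,y\in\R^n$ and $z\in\R$, let $N(z)=\#\{j:|x_j-z|\le4,\ |y_j-z|\le4\}$. Then
\[
\tv(\Pi_x,\Pi_y)\le C_\eps\sum_{i=1}^n\Big|\int_{x_i}^{y_i}\frac{dz}{\sqrt{1\vee N(z)}}\Big| .
\]
\end{lem}

\begin{proof}
We move the means from $x_i$ to $y_i$, one at a time. Suppose that the $i$th mean is at $z$ and that every other mean is at $x_j$ or $y_j$. Let $A:\R^n\to[0,1]$ be symmetric and measurable. It suffices to bound the derivative of $\E A$ in $z$ by $C_\eps(1\vee N(z))^{-1/2}$.

Let $\varphi_\eps$ be the density of $\eps W_1$. Write $\varphi_\eps(|s|+4)=p\,\nu(s)$, where $\nu$ is a probability density and $p\in(0,1)$. Let $l$ be the number of other means within distance $4$ of $z$, so that $l+1\ge1\vee N(z)$. Each of these $l$ observations has a density at least $p\,\nu(\cdot-z)$. It can therefore be generated by a coin toss which, with probability $p$, tells us to draw it from $\nu(\cdot-z)$.

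Condition on the tosses and on all observations with $j\ne i$ that are not drawn in this way. If there are $B$ successes, the derivative is the average of
\[
\E\big[\sigma(\zeta_0)A^*(\zeta_0,\zeta_1,\dots,\zeta_B)\big],\qquad\sigma=-\varphi_\eps'/\nu,
\]
where the $\zeta_j$ are independent with density $\nu$, and $A^*$ is symmetric with values in $[0,1]$. We have $\int\sigma\nu=0$ and $\int\sigma^2\nu<\infty$. By symmetry, $\sigma(\zeta_0)$ may be replaced by $(B+1)^{-1}\sum_j\sigma(\zeta_j)$, so the displayed expectation is at most $C_\eps(B+1)^{-1/2}$ in absolute value. Finally, $B$ is binomial with parameters $l$ and $p$, whence $\E(B+1)^{-1}\le1/(p(l+1))$.
\end{proof}

\begin{lem}\label{start}
Under $\theta_{n,u}$, the total variation distance between the order statistics of $(X_t)_{t\le n}$ and those of $(Y_t)_{t\le n}$ tends to $0$, uniformly in $|u|\le T$.
\end{lem}

\begin{proof}
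Use \eqref{split} with $\eps=\eps_0$ and $\vartheta=\theta_{n,u_n}$. Put $y_t=U_t-\vartheta^tY_0$. Then $X_t=y_t+\eps W_t$, and $(U,y)$ is independent of $(W_t)_{t\ge1}$. By convexity and Lemma~\ref{blanket}, the distance is at most
\[
C\sum_{t=1}^n\vartheta^t\,\E\Big[|Y_0|\sup_{|z|\le|U_t|+|Y_0|}(1\vee N(z))^{-1/2}\Big].
\]
For an interval $I$, the covariance of $\ind_I(U_s)$ and $\ind_I(U_t)$ is at most $C\rho(s-t)$. So the proportion of the $U_t$ in any fixed unit interval has a positive limit in probability. Also, $|y_t-U_t|>1$ for only $O_P(1)$ indices. Hence $N\to\infty$ in probability, uniformly on bounded sets. Each term of the sum thus tends to $0$, and the terms are dominated by a geometric sequence.
\end{proof}

The next lemma is the main step.

\begin{lem}\label{couple}
Let $0<\eps\le\eps_0$. There are numbers $\omega_M\to0$ with the following property. Let $u_n,u_n'\in[-T,T]$. Let $U$ and $U'$ be the sequences in \eqref{split} for $\theta_{n,u_n}$ and $\theta_{n,u_n'}$, restricted to $1\le t\le n$ and coupled in any way. Let $\mathcal A_n$ be the event that their first $M$ sample moments are equal. Then
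\[
\limsup_{n\to\infty}\E\big[\ind_{\mathcal A_n}\tv(\Pi_U,\Pi_{U'})\big]\le\omega_M .
\]
\end{lem}

\begin{proof}
We may assume $M>m+1/\gamma$. Divide $U$, $U'$ and $\eps$ by $\sqrt{r(0)}$. The variances $v$ and $v'$ of $U_t$ and $U'_t$ are then $1+O(n^{-\gamma})$. Primes will always refer to $U'$. Since $(m+2)\alpha>1$, \eqref{gen} and \eqref{cov} give
\begin{equation}\label{Sbound}
\norm{S_{n,q}}_2\le C_qn^{-\gamma}\quad(q\ge1),\qquad\norm{S_{n,q}}_2\le C_qn^{-1/2}\quad(q\ge m+2).
\end{equation}
Let $G_n$ be the empirical distribution function of $U$, and let $\Phi_v(z)=\Phi(z/\sqrt v)$. As in \cite{DT89}, we expand the indicator in Hermite polynomials:
\begin{equation}\label{expand}
G_n(z)=\sum_{q=0}^M\frac{(-1)^q}{q!}S_{n,q}\Phi_v^{(q)}(z)+\mathcal R_M(z),\qquad
\norm{\mathcal R_M(z)}_2\le\frac{C}{\sqrt n}\,\tau_M\Big(\frac z{\sqrt v}\Big).
\end{equation}
Here $\tau_M(y)$ is the distance in $L^2(d\Phi)$ from $\ind_{(-\infty,y]}$ to the polynomials of degree at most $M$. The bound holds for every $M\ge m+1$, with $C$ independent of $M$, because for $q\ge m+2$ the $q$th power of the correlation at lag $k$ is at most $C\rho(k)^{m+2}$, which is summable. Note that $\tau_M(y)^2\le\bar\Phi(|y|)$, and that $\tau_M(y)\to0$ as $M\to\infty$.

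\emph{Step 1: the large terms cancel.} Put $b=(v'-v)/2$. On $\mathcal A_n$, the second identity in \eqref{gen} gives
\begin{equation}\label{match}
\frac{S_{n,p}}{p!}=\sum_{q+2l=p}\frac{S'_{n,q}}{q!}\,\frac{b^l}{l!},\qquad p\le M.
\end{equation}
Let $l_q=\lfloor(M-q)/2\rfloor$. Since $\partial_v\Phi_v=\frac12\Phi_v''$, Taylor's formula gives, for large $n$,
\[
\Big|\Phi_{v'}^{(q)}(z)-\sum_{l=0}^{l_q}\frac{b^l}{l!}\Phi_v^{(q+2l)}(z)\Big|\le C_M|b|^{l_q+1}e^{-z^2/3}.
\]
Insert this in the expansion of $G_n'$ and use \eqref{match}. On $\mathcal A_n$ we get
\begin{equation}\label{diff}
|G_n(z)-G'_n(z)|\le|\mathcal R_M(z)|+|\mathcal R'_M(z)|+C_Me^{-z^2/3}J_n,\qquad J_n=\sum_{q=0}^M|S'_{n,q}|\,|b|^{l_q+1}.
\end{equation}
For $q\le m+1$ we have $l_q+1\ge(M-m)/2>1/(2\gamma)$, so $|b|^{l_q+1}=o(n^{-1/2})$. For $q\ge m+2$ we use \eqref{Sbound} and $b\to0$. Hence $\E J_n=o(n^{-1/2})$.

\emph{Step 2: every point has many neighbours.} Put $\ell=\sqrt{2\log n}$. By a union bound, all $U_t$ and $U_t'$ lie in $[-\ell-1,\ell+1]$ with probability tending to $1$.

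Let $k$ be an integer in $[-3,\ell-1]$. Uniformly in $k$, we have $\bar\Phi(k/\sqrt v)\sim\bar\Phi(k)$, $|\Phi_v^{(q)}(k)|\le C_q\ell^q\bar\Phi(k)$ for $q\ge1$, and $n\bar\Phi(k)\ge ce^\ell/\ell$. Therefore \eqref{Sbound} and \eqref{expand}, with $m+1$ in place of $M$, give
\[
\Big\Vert\frac{1-G_n(k)}{\bar\Phi(k/\sqrt v)}-1\Big\Vert_2\le C\ell^{m+1}n^{-\gamma}+C\sqrt\ell\,e^{-\ell/2}=o(1/\ell).
\]
There are $O(\ell)$ values of $k$. So $(1-G_n(k))/\bar\Phi(k)\to1$ in probability, uniformly in $k$, and the same holds for $G'_n$.

Let $x$ and $y$ be the increasing rearrangements of $U$ and $U'$, and define $N$ as in Lemma~\ref{blanket}. For $0\le z\le\ell+1$ take $k=\lfloor z\rfloor-3$. Then $(k,k+1]\subset[z-4,z]$ and $k+1\le\ell-1$. Counting the indices $j$ for which both $x_j$ and $y_j$ belong to $(k,k+1]$, we find
\[
\frac{N(z)}n\ge\min(G_n,G'_n)(k+1)-\max(G_n,G'_n)(k)=\bar\Phi(k)-\bar\Phi(k+1)+o_P(1)\bar\Phi(k).
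\]
For $k\ge-3$ the ratio $\bar\Phi(k+1)/\bar\Phi(k)$ is bounded away from $1$. Negative $z$ are treated by reflection. Thus, with probability tending to $1$,
\[
N(z)\ge cn\bar\Phi(|z|-1)\qquad\text{for all }|z|\le\ell+1 .
\]

\emph{Step 3: conclusion.} For almost every $z$, the number of indices $i$ such that $z$ lies between $x_i$ and $y_i$ is $n|G_n(z)-G_n'(z)|$. By Lemma~\ref{blanket} and Step~2, with probability tending to $1$,
\[
\tv(\Pi_U,\Pi_{U'})\le C\sqrt n\int_{|z|\le\ell+1}\frac{|G_n(z)-G_n'(z)|}{\sqrt{\bar\Phi(|z|-1)}}\,dz .
\]
Multiply by $\ind_{\mathcal A_n}$, apply \eqref{diff} and take expectations. The term with $J_n$ tends to $0$, since $\bar\Phi(|z|-1)\ge ce^{-z^2/2}$. For large $n$, both $z/\sqrt v$ and $z/\sqrt{v'}$ are within $\frac12$ of $z$ on the domain of integration. By \eqref{expand}, the upper limit is therefore at most
\[
\omega_M:=C\int_\R\frac{\tau_M(s)}{\sqrt{\bar\Phi(|s|-1/2)}}\,ds,
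\]
with $C$ independent of $M$. The integrand is bounded by $Ce^{-|s|/4}$ and tends to $0$ pointwise. Hence $\omega_M\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit}]
Apply Lemma~\ref{tvlimit} with $\eps=0$, and then Lemma~\ref{start}. For every $j\ge2$, the vector
\begin{equation}\label{KX}
\widehat K_n(X)=\big((\kappa_q(X)-f(\theta)\ind_{\{q=2\}})/a_{n,q}\big)_{1\le q\le j}
\end{equation}
converges to $Q^j_u$ in total variation, uniformly in $|u|\le T$. It is a one-to-one function of the first $j$ sample moments, and this function does not involve $u$. Hence $\Delta(\mathcal E_{n,j},\mathcal L_j)\to0$ and $\delta(\mathcal E_n,\mathcal L_d)\to0$.

It remains to show that $\delta(\mathcal L_d,\mathcal E_n)\to0$. By Lemma~\ref{start} we may replace $X$ by $Y$. Fix $\eta>0$. Choose $\eps\in(0,\eps_0]$, and then points $u_1,\dots,u_J\in[-T,T]$, so that
\begin{equation}\label{net}
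\tv(Q^d_{\beta_\eps u},Q^d_u)\le\eta,\qquad\min_{i\le J}\tv(Q^d_{\beta_\eps u},Q^d_{\beta_\eps u_i})\le\eta\qquad\text{for all }|u|\le T.
\end{equation}
Next choose $M\ge d$ with $J\omega_M\le\eta$. The law $Q_u^M$ is obtained from $Q_u^d$ by appending independent standard normal coordinates. So $\Delta(\mathcal L_d,\mathcal L_M)=0$, and \eqref{net} holds with $M$ in place of $d$.

Let $p_u$ be the density of $Q^M_{\beta_\eps u}$. Partition $\R^M$ into Borel sets $B_1,\dots,B_J$ such that $p_{u_i}=\max_lp_{u_l}$ on $B_i$. With the notation of Lemma~\ref{tvlimit}, define the Markov kernels
\[
\Lambda_{n,u}(x,\cdot)=\E_{\theta_{n,u}}\big[\Pi_U\mid\widehat K_n(U)=x\big],\qquad
\Lambda_n(x,\cdot)=\Lambda_{n,u_i}(x,\cdot)\quad\text{for }x\in B_i .
\]
The order statistics of $Y$ have the law $\mu_{n,u}\Lambda_{n,u}$, and $\Lambda_n$ does not depend on $u$.

Take a maximal coupling of $\mu_{n,u}$ and $\mu_{n,u_i}$, and draw $U$ and $U'$ from the corresponding conditional laws. If the two coupled vectors coincide, so do the first $M$ sample moments. Convexity and Lemma~\ref{couple} give, uniformly in $u$,
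\[
\int\tv\big(\Lambda_{n,u}(x,\cdot),\Lambda_{n,u_i}(x,\cdot)\big)\,(\mu_{n,u}\wedge\mu_{n,u_i})(dx)\le\omega_M+o(1).
\]
It follows that
\[
\tv(\mu_{n,u}\Lambda_{n,u},\mu_{n,u}\Lambda_n)\le J\omega_M+\sum_{i=1}^J(\mu_{n,u}-\mu_{n,u_i})^+(B_i)+o(1).
\]
By Lemma~\ref{tvlimit}, the sum converges uniformly to $\int(p_u-\max_ip_{u_i})^+$, which is at most $\eta$ by \eqref{net}. The same lemma and \eqref{net} give $\tv(\mu_{n,u}\Lambda_n,Q^M_u\Lambda_n)\le\eta+o(1)$. Thus $\limsup_n\delta(\mathcal L_d,\mathcal E_n)\le3\eta$, and $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{minimax}]
For fixed $T$, estimators of $u$ may be truncated to $[-T,T]$, which makes the loss bounded. Randomization does not help, by Jensen's inequality. By Theorem~\ref{limit}, the inner limit in \eqref{risk} is therefore the minimax risk in $\mathcal L_d$. For functions of the first $j$ moments it is the minimax risk in $\mathcal L_j$.

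We evaluate this risk by the classical argument for the Pitman estimator \cite{GS}. The estimator $K_2+u-\E(K_2\mid\Xi_j)$ has constant risk $V_j$. Conversely, let $p(z,x)$ be the density of $(K_2,\Xi_j)$, let $t(y,x)$ be any estimator, and let $0<s<T$. Keeping only $|y|\le T-s$ and substituting $z=y-u$, we get
\[
\frac1{2T}\int_{-T}^T\!\iint(t(y,x)-u)^2p(y-u,x)\,dy\,dx\,du\ge\frac{T-s}T\int\inf_{b\in\R}\int_{-s}^s(z-b)^2p(z,x)\,dz\,dx .
\]
Let $T\to\infty$ and then $s\to\infty$. The right side tends to $V_j$ by monotone convergence. This proves the assertions on the risk. If $m=1$, then $K_2$ is standard normal and independent of $K_1$, so $V_2=1$.

For the limit laws we may assume $u_n\to u$. The second sample moment is $\kappa_2+\kappa_1^2$. The ratio $a_{n,1}^2/a_{n,2}$ equals $1$ if $m\ge2$, and tends to $0$ if $m=1$ by \eqref{sizes}. By \eqref{KX}, the variable $(\kappa_2+\kappa_1^2-f(\theta))/a_{n,2}$ converges in law to $Z_2+u$ in the first case and to $K_2+u$ in the second. The delta method gives both statements on $\tilde\theta_n$.

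Finally, let $m\ge2$ and take $j=m$ in \eqref{KX}. When $\widehat K_n(X)=x$, we have $\hat a_n=\lambda_n(x_2)\sqrt{R(n)}$ for a deterministic function $\lambda_n$, and $\lambda_n\to1$ pointwise by \eqref{cov}. The argument of $f^{-1}$ in the formula \eqref{new} for $\hat\theta_n$ is $f(\theta)+a_{n,2}t_n(x)$, where
\[
t_n(x)=x_2-\lambda_n(x_2)^2\,\psi\big((x_q/\lambda_n(x_2)^q)_{q\ne2}\big).
\]
For fixed $x_2$, Lusin's theorem shows that $t_n(x)\to x_2-\psi((x_q)_{q\neq2})$ in Lebesgue measure on bounded sets. By Fubini's theorem, the convergence also holds in $Q_u^m$-probability. Since $\widehat K_n(X)$ converges in total variation, $t_n(\widehat K_n(X))$ converges in law to $K_2+u-\psi(\Xi_m)$. The delta method completes the proof.
\end{proof}

\section{The Number of Informative Moments}
In this section $m\ge2$. We show that each of $K_3,\dots,K_m$ improves the prediction of $K_2$ by examining the tails of
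\[
K^\lambda=(K_1/\lambda,\,K_2/\lambda^2,\dots,K_m/\lambda^m),\qquad\lambda\to\infty .
\]
As in the large deviation theory of Wiener chaos \cite{Ledoux}, these tails are governed by deterministic shifts of the white noise. For $\phi\in L^2(\R)$ put $g_\phi(t)=\int\chi_t(x)\phi(x)\,dx$, $t\in[0,1]$. For a function $g$ on $[0,1]$, let $\kappa_q(g)$ be its $q$th cumulant under Lebesgue measure. We write $|B|$ for the Lebesgue measure of a set $B$.

\begin{lem}\label{shift}
\textup{(1)} We have $\norm{g_\phi}_{L^{2m}}\le C\norm\phi$, and every polynomial on $[0,1]$ is of the form $g_\phi$.

\textup{(2)} Let $\mathcal S\subset L^2(\R)$ be a finite dimensional subspace with orthonormal basis $(\phi_i)$, and let $\zeta=\sum_iI_1(\phi_i)\phi_i$. For $q\le m$, the difference $Z_q-\int_0^1g_\zeta^q\,dt$ is a polynomial in $\zeta$ of degree less than $q$. Its coefficients are square integrable and jointly independent of $\zeta$.
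\end{lem}

\begin{proof}
The function $|t|^{-\alpha}$ belongs to $L^m[-1,1]$. For $w\ge0$ on $[0,1]$, the inequalities of Cauchy-Schwarz and Young give
\[
\int_0^1wg_{|\phi|}\,dt\le\norm\phi\Big(\iint w(s)w(t)|s-t|^{-\alpha}\,ds\,dt\Big)^{1/2}\le C\norm\phi\,\norm w_{L^{2m/(2m-1)}} .
\]
The bound follows by duality. For an integer $l\ge0$, the function $\phi(x)=x^{l+1/2-H}\ind_{(0,1)}(x)$ is square integrable, and $g_\phi$ is a positive multiple of $t^l$.

For (2), decompose the kernel of $Z_q$ according to $L^2(\R)=\mathcal S\oplus\mathcal S^\perp$. The component in $\mathcal S^{\otimes q}$ gives a deterministic polynomial in $\zeta$, whose part of degree $q$ is $\langle\int_0^1\chi_t^{\otimes q}dt,\zeta^{\otimes q}\rangle=\int_0^1g_\zeta^q\,dt$. The other components give polynomials in $\zeta$ of lower degree, multiplied by multiple integrals over $\mathcal S^\perp$.
\end{proof}

\begin{prop}\label{lower}
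There is $A>0$ with the following property. For each $\eta>0$ there is $s(\eta)>0$ such that, for all large $\lambda$,
\[
P(K^\lambda\in B)\ge e^{-A\eta^2\lambda^2}|B|\qquad\text{for all Borel sets }B\subset\eta^2e_2+[-s(\eta),s(\eta)]^m .
\]
Moreover, $(Z_1,\dots,Z_m)$ and $(K_1,\dots,K_m)$ have densities.
\end{prop}

\begin{proof}
The map $\kappa=(\kappa_1,\dots,\kappa_m):L^m[0,1]\to\R^m$ is smooth, and $\kappa(g_*)=e_2$ for $g_*=\Phi^{-1}$. Its differential at $g_*$ is onto. Indeed, the derivatives of the first $m$ moments in the directions $g_*^l$, $0\le l<m$, form the matrix $(q\int g_*^{q-1+l})_{q,l}$, which is a nonsingular Gram matrix up to row factors.

Since polynomials are dense, the differential is invertible on some $m$-dimensional space of polynomials. By the implicit function theorem, any polynomial close to $g_*$ can be corrected by a small element of that space so that $\kappa$ takes the value $e_2$. In view of Lemma~\ref{shift}(1), there are a finite dimensional $\mathcal S\subset L^2(\R)$ and $\phi_0\in\mathcal S$ such that the map
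\[
\mathcal P:\mathcal S\to\R^m,\qquad\mathcal P(y)=\kappa(g_y),
\]
satisfies $\mathcal P(\phi_0)=e_2$ and has a surjective differential at $\phi_0$. Put $A=\norm{\phi_0}^2>0$. By homogeneity, $\mathcal P(\eta\phi_0)=\eta^2e_2$, and the differential at $\eta\phi_0$ is surjective too. Choose a linear map $\pi:\mathcal S\to\R^{\dim\mathcal S-m}$ such that $(\mathcal P,\pi)$ has an invertible differential at $\eta\phi_0$.

Let $\Omega_0$ be an event of probability at least $\frac12$, independent of $\zeta$, on which the coefficients in Lemma~\ref{shift}(2) are bounded. That lemma gives $K^\lambda=\mathcal P_\lambda(\zeta/\lambda)$, where the random polynomial map $\mathcal P_\lambda$ is independent of $\zeta$. On $\Omega_0$ its coefficients are within $C/\lambda$ of those of $\mathcal P$.

The inverse function theorem is stable under perturbations that are small in $C^1$. So there is a ball $O$ around $\eta\phi_0$, on which $\norm y^2\le\frac32A\eta^2$, such that the following holds on $\Omega_0$ for large $\lambda$. The image of $O$ under $(\mathcal P_\lambda,\pi)$ contains a fixed cube centered at $(\eta^2e_2,\pi(\eta\phi_0))$, and the Jacobian is bounded on $O$ by a constant. Let $s(\eta)$ be half the side of this cube. For $B$ as in the statement, we obtain
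\[
|\{y\in O:\mathcal P_\lambda(y)\in B\}|\ge c|B| .
\]
For large $\lambda$, the density of $\zeta/\lambda$ is at least $e^{-3A\eta^2\lambda^2/4}$ on $O$. This proves the lower bound.

In particular, $(K_1,\dots,K_m)$ is not concentrated on a null set. Neither is $(Z_1,\dots,Z_m)$, since the two vectors are related by a diffeomorphism. By Theorem~\ref{nnp}(1), the latter has a density, and hence so does the former.
\end{proof}

\begin{prop}\label{upper}
Let $3\le j\le m$ and $a,A'>0$. There is $b>0$ such that, for all large $\lambda$,
\[
P(K_2\le b\lambda^2,\ K_j\ge a\lambda^j)\le e^{-A'\lambda^2}.
\]
\end{prop}

\begin{proof}
Write $\bar g=\int_0^1g$. H\"older's inequality gives
\[
|\kappa_j(g)|\le C\norm{g-\bar g}_{L^j}^j\le C\norm{g-\bar g}_{L^2}\norm{g-\bar g}_{L^{2j-2}}^{j-1}.
\]
By Lemma~\ref{shift}(1), there is thus a constant $C_1$ such that
\begin{equation}\label{interp}
|\kappa_j(g_\phi)|\le C_1\,\kappa_2(g_\phi)^{1/2}\norm\phi^{j-1},\qquad\phi\in L^2(\R).
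\end{equation}
Put $B=\sqrt{2A'+4}$, and choose $b>0$ with $C_1\sqrt{3b}\,B^{j-1}\le a/2$.

With $\mathcal S$ and $\zeta$ as in Lemma~\ref{shift}, let $K_q^{\mathcal S}=\mathcal C_q(\E[Z_1|\zeta],\dots,\E[Z_q|\zeta])$. Both $K_q^{\mathcal S}$ and $K_q$ belong to the sum of the chaoses of orders at most $q$. By martingale convergence and hypercontractivity, $K_q^{\mathcal S}\to K_q$ in $L^2$ along an increasing sequence of subspaces with dense union. By Theorem~\ref{chaos}(2), we can therefore fix $\mathcal S$ so that, for large $\lambda$, each of the events
\[
\{|K_2-K_2^{\mathcal S}|>b\lambda^2\},\qquad\{|K_j-K_j^{\mathcal S}|>a\lambda^j/4\},\qquad\{\norm\zeta>B\lambda\}
\]
has probability at most $e^{-(A'+1)\lambda^2}$. For the third event this follows from the choice of $B$.

Suppose that none of the three events occurs. Lemma~\ref{shift}(2) gives $K_q^{\mathcal S}=\kappa_q(g_\zeta)+O(\lambda^{q-1})$, with a deterministic constant. If $K_2\le b\lambda^2$ and $\lambda$ is large, then $\kappa_2(g_\zeta)\le3b\lambda^2$. By \eqref{interp} we get $|\kappa_j(g_\zeta)|\le a\lambda^j/2$, and so $K_j<a\lambda^j$. The probability in the statement is thus at most $3e^{-(A'+1)\lambda^2}$.
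\end{proof}

\begin{proof}[Proof of Theorem~\ref{number}]
Since $(K_1,\dots,K_m)$ has a density, $V_m>0$. Let $3\le j\le m$. Clearly $V_{j-1}\ge V_j$. Suppose that equality holds. Then
\[
\E(K_2\mid\Xi_j)=\psi_0(\Xi_{j-1})
\]
for some Borel function $\psi_0$. Take $A$ and $s(\cdot)$ from Proposition~\ref{lower}. Apply Proposition~\ref{upper} with $a=s(1)/2$ and $A'=3A$ to obtain $b$, and put
\[
\mathcal D_\lambda=\{\psi_0(\Xi_{j-1})\le b\lambda^2/2,\ K_j\ge a\lambda^j\}.
\]
The variable $K_2-\psi_0(\Xi_{j-1})$ has integral $0$ over $\mathcal D_\lambda$. For large $\lambda$ it is at least $1$ on $\mathcal D_\lambda\cap\{K_2>b\lambda^2\}$. By the Cauchy-Schwarz inequality,
\[
P(\mathcal D_\lambda,\,K_2>b\lambda^2)\le V_j^{1/2}\,P(\mathcal D_\lambda,\,K_2\le b\lambda^2)^{1/2}.
\]
Proposition~\ref{upper} now gives $P(\mathcal D_\lambda)\le Ce^{-3A\lambda^2/2}$.

Let $B_\lambda\subset\R^{j-2}$ be the set of points $(x_q)_{q<j,\,q\ne2}$ with $\psi_0((\lambda^qx_q)_q)\le b\lambda^2/2$. Proposition~\ref{lower} with $\eta=1$ gives
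\[
P(\mathcal D_\lambda)\ge ce^{-A\lambda^2}\,\big|B_\lambda\cap[-s(1),s(1)]^{j-2}\big| .
\]
So the measure on the right tends to $0$. For any fixed $\eta>0$, the part of $[-s(\eta),s(\eta)]^{j-2}$ outside $B_\lambda$ therefore has measure bounded away from $0$ for large $\lambda$. A second application of Proposition~\ref{lower} yields
\[
P\big(\psi_0(\Xi_{j-1})>b\lambda^2/2\big)\ge c_\eta e^{-A\eta^2\lambda^2}.
\]
On the other hand, $\E e^{t_0K_2}<\infty$ for some $t_0>0$, by Theorem~\ref{chaos}(2). The inequalities of Jensen and Markov bound the same probability by $Ce^{-t_0b\lambda^2/2}$. This is a contradiction when $A\eta^2<t_0b/2$. Hence $V_{j-1}>V_j$.

Next let $\phi=\int_0^1\chi_t\,dt$, so that $Z_1=I_1(\phi)$. Then
\[
\operatorname{Cov}(Z_2,Z_1^2)=2\int_0^1g_\phi^2\,dt\ge2\Big(\int_0^1g_\phi\,dt\Big)^2=2\norm\phi^4=\Var(Z_1^2).
\]
It follows that $V_2\le\Var(Z_2-Z_1^2)\le\E Z_2^2-2\norm\phi^4$. Since
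\[
\norm\phi^2=\frac1{H(2H-1)},\qquad\E Z_2^2=\frac2{(4H-3)(2H-1)},
\]
we obtain
\[
\frac{V_2}{\E Z_2^2}\le1-\frac{4H-3}{H^2(2H-1)}=\frac{(1-H)^2(2H+3)}{H^2(2H-1)} .
\]
This proves \eqref{strict}.

Finally, for any $H\in(\frac12,1)$, Theorem~\ref{limit} shows that $\Delta(\mathcal E_{n,j},\mathcal E_n)\to\Delta(\mathcal L_j,\mathcal L_d)$. The limit is $0$ if $j\ge d$. If $2\le j<d$, then $d=m$ and $V_j>V_d$. By Theorem~\ref{minimax}, the minimax risks of $\mathcal L_j$ and $\mathcal L_d$ differ for large $T$, so the limit is positive.
\end{proof}

\end{document}
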